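# Nonparametric Pattern-Mixture Models in Every Dimension: Gaussian Limits and Bootstrap Bands at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Sadinle (2019) gave a uniform central limit theorem and a bootstrap for the full-data distribution under donor-based identifying restrictions. Their limit is centered at a smoothed distribution, and their bounds transfer it to the identified distribution only with three or fewer variables. We construct an estimator whose error about the identified distribution has a Gaussian process limit in every dimension, under every monotone or nonmonotone donor-based restriction. Under their smoothness assumption, the convergence holds at exactly the minimax rate. The limit is efficient in low dimensions. In high dimensions the rate is slower than root-$n$, and the limit is a different process that we identify. One bootstrap procedure gives simultaneous confidence bands of optimal width in all regimes.

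## 1 Introduction

A pattern-mixture model (Little, 1993) separates the observed-data distribution $G$ from the conditional laws of the missing values. An identifying restriction $A$ supplies the latter and so determines a full-data distribution $F_A$. Chen and Sadinle (2019) introduced the class of donor-based restrictions and estimated $F_A$ by kernel imputation. For monotone missingness and densities with two bounded derivatives, their Theorems 3 and 6 give a root-$n$ process limit and bootstrap validity. Both concern a smoothed target at distance $O(h^2)$ from $F_A$, and both require $nh^d/\log n\to\infty$. This bias bound can be made $o(n^{-1/2})$ only if $d\le3$.

Two lines of work go further. The first uses influence functions or balancing weights to obtain root-$n$ inference when the nuisance functions can be estimated fast enough. It covers pattern graphs and related restrictions (Chen, 2022; Dong et al., 2025), and it yields uniform bands for distribution functions in related problems (Belloni et al., 2017; Hirata et al., 2026).

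The second treats scalar functionals at low smoothness. The rate $n^{-1/2}\vee n^{-4\beta/(4\beta+q)}$ for smoothness $\beta$ in dimension $q$ is classical for integral functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995; Kerkyacharian and Picard, 1996). Robins et al. (2008, 2009, 2017) developed it for means with missing data, and Liu et al. (2017) removed smoothness of the design density in the root-$n$ range. Robins et al. (2016) and McClean et al. (2024) proved scalar central limit theorems at rates slower than root-$n$.

The exponent of our rate is therefore familiar. What is new, to our knowledge, is a process limit and a valid bootstrap for the whole full-data distribution at that rate, including the range where no root-$n$ estimator exists.

*Main Contributions.*

1. We construct an estimator with bias $O(h^{2\beta})$ that essentially needs only $n^2h^q\to\infty$, where $q<d$ is the size of the largest incomplete pattern (Theorem 1).
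2. We prove a uniform central limit theorem centered at $F_A$, for all $d$ and $\beta>0$, with an explicit covariance (Theorem 2).
3. We show that, for $q\ne4\beta$, the same limit is attained by a probability distribution that exactly reproduces the empirical observed-data distribution (Theorem 3).
4. We prove that resampling one block of the data gives valid bands in every regime (Theorem 4), and that their width has the optimal order (Theorem 5).

*Outline.* Section 2 sets up the model. Sections 3 and 4 define the estimator and the bootstrap. Section 5 states the results, and Section 6 discusses their limits. The proofs are in the Appendix.

## 2 Pattern-Mixture Models

### 2.1 Setup

Let $X\in[0,1]^d$, and let $R\subseteq[d]$ be the set of observed coordinates. The set $\mathcal R$ of possible patterns contains the complete pattern $\mathbf 1=[d]$. Put
$$q=\max\{|r|:r\in\mathcal R,\ r\ne\mathbf 1\},$$
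and assume $q\ge1$. We observe $n$ independent copies of $O=(X_R,R)\sim G$, with density $g(x_r,r)$.

Full-data distributions live on $\mathcal Y=[0,1]^d\times\mathcal R$. Let $\lambda$ be Lebesgue measure times counting measure on $\mathcal Y$. We identify a density with its measure, and write $\mu\varphi=\int\varphi\,d\mu$ and $\|\mu\|_{\mathcal T}=\sup_{\varphi\in\mathcal T}|\mu\varphi|$.

If every pattern in $D\subseteq\mathcal R$ contains $S$, define
$$g_{S,D}(x)=\sum_{r\in D}\int g(x_r,r)\,dx_{r\setminus S}.$$
This is the subdensity of $X_S$ on the event $\{R\in D\}$.

### 2.2 Donor-based identification

For each $r\neq\mathbf 1$, a donor-based restriction specifies a chain $r=S_{r,|r|}\subset\dots\subset S_{rd}=[d]$ with $|S_{rj}|=j$. For each $j>|r|$, it also specifies a nonempty set $D_{rj}\subseteq\mathcal R$ of patterns containing $S_{rj}$. The variable added at step $j$ takes its conditional law from these donors. With $D_{r,|r|}=\{r\}$, the identified density is
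$$
f_A(x,r)=g(x_r,r)\prod_{j=|r|+1}^d\frac{g_{S_{rj},D_{rj}}(x)}{g_{S_{r,j-1},D_{rj}}(x)}
=g(x,\mathbf 1)\prod_{j=|r|}^{q}\frac{g_{S_{rj},D_{rj}}(x)}{g_{S_{rj},D_{r,j+1}}(x)}.\tag{1}
$$
The second equality holds because $D_{rj}=\{\mathbf 1\}$ for $j>q$. For $r=\mathbf 1$ the products are empty.

List the densities in the last expression as separate entries of a vector $\gamma(x,r)$. Each entry has the form $g_{S,D}$. Then $f_A=\Phi(\gamma)$, where on pattern $r$
$$\Phi(z)=z_\bullet\prod_{j=|r|}^q z_j/z_j',\qquad z_\bullet=g(x,\mathbf 1).$$
Three facts will matter. The sets $S$ belonging to one pattern are nested. Only $z_\bullet$ involves coordinates outside $S_{rq}$. Finally, $\Phi$ is linear in $z_\bullet$.

## 3 Nonparametric Estimation

### 3.1 Estimating the observed-data densities

Fix a smoothness level $\beta>0$ and let $\ell=\lceil\beta\rceil$. For $0<t\le1$, let $K_t$ be the kernel of the $L^2[0,1]$ projection onto piecewise polynomials of degree at most $\ell$ on $\lceil1/t\rceil$ equal intervals. For vector arguments, take products.

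Let $\kappa_t(O)$ be the vector whose $(S,D)$ entry is
$$x\mapsto I(R\in D)\,K_t(x_S,X_S).$$
We also allow $t=0$, for which this entry is the measure $I(R\in D)\,\delta_{X_S}(dx_S)\,dx_{[d]\setminus S}$. Thus $\mathbb E\kappa_0(O)=\gamma$.

Fix an integer $M\ge2$ with $M>d/(2\beta)$. Split the sample into blocks $0,1,\dots,M$. Block 1 has size $N=n-Mm$, and the others have size $m$. Let $\hat\gamma^i_t$ be the average of $\kappa_t$ over block $i$. The pilot estimate $\tilde\gamma$ is $\hat\gamma^0_{t_0}$ with $t_0=n^{-1/(2\beta+d)}$, with its entries truncated to $[1/n,n]$.

### 3.2 Estimating the full-data distribution

One bandwidth $h$ determines three resolutions:
$$h_2=h,\qquad h_3=h^{3/4},\qquad b=h^{1/2}.$$
Put $\hat\delta^i_t=\hat\gamma^i_t-\hat\gamma^i_b$. For $0\le j\le3$ and $1\le i\le M$, define
$$
Z_{ji}=\begin{cases}
j\hat\delta^1_0-(j-1)\hat\delta^1_{h_j},& i=1\le j,\\
\hat\delta^i_{h_j},&2\le i\le j,\\
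\hat\gamma^i_b-\tilde\gamma,& i>j,
\end{cases}
$$
where $Z_{11}=\hat\delta_0^1$. Our estimator is
$$
\hat F=\Phi(\tilde\gamma)+\sum_{k=1}^M\ \sum_{j=0}^{\min(k,3)}\frac{\nabla^k\Phi(\tilde\gamma)[Z_{j1},\dots,Z_{jk}]}{j!\,(k-j)!}.\tag{2}
$$
Only the first argument can contain a point mass, so $\hat F$ is a well-defined signed measure on $\mathcal Y$.

Formula (2) is a Taylor expansion in which $\gamma-\tilde\gamma$ is split at resolution $b$. The square of the fine part is estimated at resolution $h$, its cube is estimated at resolution $h^{3/4}$, and its higher powers are dropped.

The ingredients have precedents. Expansion about a pilot, with several resolutions for the cubic term, goes back to Birgé and Massart (1995) and Kerkyacharian and Picard (1996); see also Mukherjee et al. (2015). Koltchinskii and Li (2023) use independent blocks for the Taylor factors. The combination $2\hat\delta_0-\hat\delta_h$ is a form of twicing (Newey et al., 2004).

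## 4 Bootstrap Confidence Bands

Draw $N$ observations with replacement from block 1, keep the other blocks fixed, and let $\hat F^*$ be the resulting value of (2). Since (2) is affine in the empirical distribution of block 1, a replicate only reweights $N$ fixed contributions.

Let $\mathcal T_0$ consist of the indicators of the sets $\{X\le x,R=r\}$ and $\{X\le x\}$. For $0<\alpha<1$, let $\hat c$ be the $(1-\alpha)$-quantile of $\|\hat F^*-\hat F\|_{\mathcal T_0}$ given the data. The band is $\hat F\pm\hat c$.

The choice to resample one block is deliberate. The usual bootstrap overstates the variance of a quadratic term with a small bandwidth (Cattaneo et al., 2014). Given the other blocks, our quadratic term is an ordinary average, as with the cross U-statistics of Kim and Ramdas (2024).

## 5 Theory

**Assumptions.**

- **(A1)** $G$ belongs to the class $\mathcal G$ in which every $g(\cdot,r)$ is at least $1/L$ and has $\beta$-Hölder norm at most $L$. Here $L\ge2|\mathcal R|$ is fixed. For integer $\beta$, the derivatives of order $\beta-1$ are required to be Lipschitz.
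- **(A2)** $\mathcal T$ is a uniformly bounded, pointwise measurable class of functions on $\mathcal Y$. For some $C$ and $\nu\ge1$, its $L^2(Q)$ covering numbers are at most $C\epsilon^{-\nu}$ for all $\epsilon\le1$ and all probability measures $Q$.
- **(K)** $1/h$ is an integer, $h=O(n^{-c})$ for some $c>0$, $n/\log n\lesssim m\le n/(2M)$, and $m^2h^q\to\infty$.

On a cube, the positivity and smoothness assumed by Chen and Sadinle imply (A1) with $\beta=2$. Condition (A2) holds for $\mathcal T_0$, and also for half-spaces and balls.

Define
$$\rho_n^2=\frac1N+\frac1{Nmh^q},\qquad \tau_n=\frac1{1+mh^q},\qquad \rho_n^{\rm opt}=n^{-1/2}\vee n^{-4\beta/(4\beta+q)}.$$
Our default tuning is
$$
1/h=\lceil n^{2/(4\beta+q)}\rceil,\qquad
m=\begin{cases}\lfloor n/(2M\log n)\rfloor,&q<4\beta,\\ \lfloor n/(2M)\rfloor,&q\ge4\beta.\end{cases}\tag{3}
$$
It satisfies (K), $h^{2\beta}=O(\rho_n)$ and $\rho_n\asymp\rho_n^{\rm opt}$.

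### 5.1 Estimation Theory

**Theorem 1.** *Under (A1), (A2) and (K), for every donor-based restriction,*
$$\sup_{G\in\mathcal G}\mathbb E\|\hat F-F_A\|_{\mathcal T}=O(h^{2\beta}+\rho_n).$$
*With the tuning (3), this is $O(\rho_n^{\rm opt})$.*

The limit law involves two covariances. The first is
$$\Sigma_1(\varphi,\varphi')=\operatorname{Cov}_G(\psi_\varphi,\psi_{\varphi'}),\qquad \psi_\varphi(O)=\int\varphi\,\nabla\Phi(\gamma)[\kappa_0(O)].$$
Along a path $g(1+\epsilon\dot g)$ with bounded score $\dot g$, the derivative of $\gamma$ is $\mathbb E(\dot g\kappa_0)$. The derivative of $F_A\varphi$ is therefore $\mathbb E(\dot g\psi_\varphi)$, so $\Sigma_1$ is the efficiency bound in the nonparametric model.

For the second covariance, let $s\in\mathcal R$ have $|s|=q$, and put
$$
\omega_s=\frac{g_{s,\{s\}}}{g_{s,\{\mathbf 1\}}},\qquad
w_r=\prod_{j=|r|}^{q-1}\frac{g_{S_{rj},D_{rj}}}{g_{S_{rj},D_{r,j+1}}},\qquad
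\varphi_s(x)=\sum_{r\ne\mathbf 1:\ s\in D_{rq}}w_r(x)\varphi(x,r).
$$
Summing over all such $s$, define
$$
\Sigma_2(\varphi,\varphi')=\frac{(\ell+1)^q}{2}\sum_s\int\omega_s(u)\{1+\omega_s(u)\}\operatorname{Cov}\{\varphi_s(X),\varphi'_s(X)\mid X_s=u,R=\mathbf 1\}\,du.
$$

Write $G_n\to G$ when the densities converge uniformly.

**Theorem 2.** *Assume (A2), (K) and $\tau_n\to\tau$. Let the data come from $G_n\in\mathcal G$, with $G_n\to G$. Suppose that either*

- **(B1)** *$h^{2\beta}=o(\rho_n)$, or*
- **(B2)** *$h^{2\beta}=O(\rho_n)$, $\beta$ is an integer, and $G_n=G$.*

*Then, for every donor-based restriction,*
$$\rho_n^{-1}\{\hat F-F_A(G_n)\}\rightsquigarrow\mathbb Z\quad\text{in }\ell^\infty(\mathcal T),$$
*where $\mathbb Z$ is a tight centered Gaussian process with covariance $(1-\tau)\Sigma_1+\tau\Sigma_2$.*

The tuning (3) satisfies (B1) if $q<4\beta$. Otherwise (B1) holds after $h$ is divided by a factor that diverges arbitrarily slowly. For integer $\beta$ and fixed $G$, condition (B2) makes this adjustment unnecessary. In the setting of Chen and Sadinle, where $\beta=2$ and $q=d-1$, the tuning (3) gives the following limits, all centered at $F_A$.

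| Dimension | Rate | Limiting covariance |
|---|---|---|
| $d\le8$ | $\rho_n\sim n^{-1/2}$ | $\Sigma_1$ (efficient) |
| $d=9$ | $\rho_n\asymp n^{-1/2}$ | $(\Sigma_1+2M\Sigma_2)/(2M+1)$ |
| $d\ge10$ | $\rho_n\asymp n^{-8/(d+7)}$ | $\Sigma_2$ |

For the distribution function on a pattern $s$ of size $q$, the covariance $\Sigma_2$ describes a process of Kiefer type. It has independent increments in the observed coordinates and is tied down in the missing ones.

The idea of the proof is that the three resolutions make every random term in (2) negligible, except for one linear and one bilinear term. Uniformity over $\mathcal T$ comes from a maximal inequality that involves only the total variation of the kernels.

The estimator of Chen and Sadinle is a probability measure whose observed-data margin is the empirical distribution $\hat G$ of all $n$ observations. They call this finite-sample nonparametric saturation. The next result shows that this property can be kept. Let $\mathcal S_n$ be the set of all probability measures on $\mathcal Y$ with observed-data margin $\hat G$.

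**Theorem 3.** *In the setting of Theorem 2, let $G_n=G$ and $m=o(n^2\rho_n^2)$. Then*
$$\inf_{F\in\mathcal S_n}\|F-\hat F\|_{\mathcal T}=o_P(\rho_n).$$
*Hence any element of $\mathcal S_n$ that attains the infimum to within $1/n$ has the limit in Theorem 2.*

The extra condition holds under (3) whenever $q\ne4\beta$.

### 5.2 Bootstrap Theory

**Theorem 4.** *Assume (A1) and (K). Then $\hat c=O_P(\rho_n)$ uniformly over $\mathcal G$, and the following hold.*

*(a) Under (B1),*
$$\sup_{G\in\mathcal G}\big|P_G(\|\hat F-F_A\|_{\mathcal T_0}\le\hat c)-(1-\alpha)\big|\to0.$$
*Under (B2), the coverage tends to $1-\alpha$ for each $G$.*

*(b) For any $\beta>0$, if $h^{2\beta}=O(\rho_n)$, there is a constant $C_0$ such that*
$$\liminf_n\inf_{G\in\mathcal G}P_G(\|\hat F-F_A\|_{\mathcal T_0}\le C_0\hat c)\ge1-\alpha.$$

*(c) In the setting of Theorem 2 with $G_n=G$, let $\theta:\ell^\infty(\mathcal T)\to\mathbb R$ be Hadamard differentiable at $F_A$, with $\operatorname{Var}\dot\theta(\mathbb Z)>0$. Then the level $1-\alpha$ percentile interval based on $\theta(\hat F^*)$ covers $\theta(F_A)$ with probability tending to $1-\alpha$.*

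### 5.3 Optimality

**Theorem 5.** *Fix any donor-based restriction, a pattern $s\in\mathcal R$ with $|s|=q$, and $j\notin s$. Let $\vartheta(G)=F_A(X_j\le1/2)$. Then*
$$\inf_{\hat\vartheta}\sup_{G\in\mathcal G}\mathbb E|\hat\vartheta-\vartheta(G)|\gtrsim\rho_n^{\rm opt}.$$
*For $\alpha<1/2$, there are also $G_0\in\mathcal G$ and $c>0$ such that every interval for $\vartheta$ with uniform asymptotic coverage at least $1-\alpha$ satisfies $\liminf_nP_{G_0}(\text{length}\ge c\rho_n^{\rm opt})>0$.*

Thus, under (3), the simultaneous band is no wider in order than the best uniformly valid interval for this single probability.

## 6 Discussion

Gaussian process inference for the identified full-data distribution is possible in every dimension. The optimal rate depends on the patterns only through $q$ and is the same for all donor-based restrictions. The restriction affects the limiting covariance.

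Several questions remain open. Our tuning uses $\beta$, and we do not adapt to it. We assume common smoothness and positivity of the observed-data densities, whereas some of the scalar results in Section 1 allow unequal smoothness. The constant $C_0$ in Theorem 4(b) depends on $L$. For $q\ge4\beta$ we prove optimality of the rate only, and not of the constant. We have not studied finite-sample performance.

## Appendix: Proofs

Constants $C,c$ do not depend on $n$ or on $G\in\mathcal G$, and $n$ is large. Outer probability is used where needed. For a signed measure $\mu$, let $|\mu|$ be its variation measure, $\|\mu\|$ the mass of $|\mu|$, and $\mu^\dagger=\|\mu\|\,|\mu|$. By Cauchy–Schwarz,
$$(\mu\varphi)^2\le\mu^\dagger\varphi^2.\tag{4}$$

Let $J_t(x_S,x'_S)$ equal $t^{-|S|}$ if its arguments share a cell of the grid for $K_t$, and zero otherwise. Expanding in Legendre polynomials on each cell gives $|K_t|\le CJ_t$. Put $e_t=\gamma-\mathbb E\kappa_t$. Since $K_t$ reproduces polynomials, (A1) gives $\|e_t\|_\infty\le Ct^\beta$.

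### A.1 A maximal inequality

Take $p$ independent samples $(O^l_i)_{i\le n_l}$, $l=1,\dots,p$, from $G$. Let $\xi_i$ be weights independent of them, and let $\mu(O^1,\dots,O^p)$ be a kernel whose values are finite signed measures on $\mathcal Y$. With $n_\times=n_1\cdots n_p$, define
$$
U^\xi(\mu)=\frac1{n_\times}\sum_{i_1,\dots,i_p}\xi_{i_1}\Big\{\bigotimes_{l=1}^p(\delta_{O^l_{i_l}}-G)\Big\}\mu,\qquad
\hat Q=\frac1{n_\times}\sum_{i_1,\dots,i_p}\xi_{i_1}^2\,\mu^\dagger(O^1_{i_1},\dots,O^p_{i_p}).
$$
Write $U$ when $\xi_i\equiv1$. The next lemma adapts the chaining argument of Sherman (1994).

**Lemma 1.** *Under (A2),*
$$\sqrt{n_\times}\,\mathbb E\|U^\xi(\mu)\|_{\mathcal T}\le C(\mathbb E\hat Q1)^{1/4}\big(\mathbb E\sup_{\varphi\in\mathcal T}\hat Q\varphi^2\big)^{1/4},$$
*where $C$ depends only on $p$ and the constants in (A2). If the $\mathbb E\xi_i^2$ are bounded, the right side is at most $C(\mathbb E\|\mu\|^2)^{1/2}$.*

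**Proof.** Symmetrize one sample at a time. This bounds $\sqrt{n_\times}\,\mathbb E\|U^\xi(\mu)\|_{\mathcal T}$ by $2^p\mathbb E\|\chi\|_{\mathcal T}$, where
$$\chi=n_\times^{-1/2}\sum\varepsilon^1_{i_1}\cdots\varepsilon^p_{i_p}\,\xi_{i_1}\mu(O^1_{i_1},\dots,O^p_{i_p})$$
and the $\varepsilon$'s are independent random signs.

Condition on the data and the weights. By Bonami's inequality, the $L^{2\nu}$ norm of a Rademacher chaos of order $p$ is at most $(2\nu-1)^{p/2}$ times its $L^2$ norm. With (4), the $L^{2\nu}$ norm of $\chi(\varphi-\varphi')$ is at most $C\{\hat Q(\varphi-\varphi')^2\}^{1/2}$.

We may assume $\hat Q1>0$. Let $\sigma^2=\sup_{\mathcal T}\hat Q\varphi^2/\hat Q1$. Chaining in $L^{2\nu}$ bounds the expected supremum by the integral of the covering numbers raised to the power $1/(2\nu)$ (van der Vaart and Wellner, 1996, Corollary 2.2.5). Applied to $\mathcal T\cup\{0\}$, this gives
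$$\mathbb E_\varepsilon\|\chi\|_{\mathcal T}\le C(\hat Q1)^{1/2}\int_0^{2\sigma}\epsilon^{-1/2}d\epsilon\le C(\hat Q1)^{1/4}\big(\sup_{\mathcal T}\hat Q\varphi^2\big)^{1/4}.$$
Take expectations and use Hölder's inequality. The last assertion follows because $\mathcal T$ is bounded. ∎

### A.2 Bias

Since $M>d/(2\beta)$, we can fix $a$ with $1/(2M+2)<a<\beta/(2\beta+d)$. Let
$$\mathcal E=\{\|\tilde\gamma-\gamma\|_\infty\le n^{-a}\},\qquad \bar F=\mathbb E(\hat F\mid\text{block }0).$$

**Lemma 2.** *We have $P(\mathcal E^c)\le Ce^{-n^c}$. On $\mathcal E$,*
$$\|\bar F-F_A\|\le Ch^{2\beta}+o(n^{-1/2})$$
*uniformly over $\mathcal G$. For integer $\beta$ and fixed $G$, the term $Ch^{2\beta}$ can be replaced by $o(h^{2\beta})$.*

**Proof.** On each cell, expand an entry of $\hat\gamma^0_{t_0}$ in Legendre polynomials scaled to have supremum one. Each coefficient averages $m$ variables whose absolute values and variances are at most $Ct_0^{-d}$. By Bernstein's inequality, it deviates from its mean by more than $cn^{-a}$ with probability at most $2\exp(-c'mt_0^dn^{-2a})$. There are $O(n)$ coefficients, and $t_0^\beta=o(n^{-a})$. This proves the first claim.

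On $\mathcal E$, the derivatives of $\Phi$ up to order $M+1$ are bounded between $\tilde\gamma$ and $\gamma$. Write $\gamma-\tilde\gamma=\delta+\Delta$, where $\delta=e_b$ and $\Delta=\mathbb E\kappa_b-\tilde\gamma$. Taylor's theorem gives
$$
f_A=\Phi(\tilde\gamma)+\sum_{k=1}^M\sum_{j=0}^k\frac{\nabla^k\Phi(\tilde\gamma)[\delta^j\Delta^{k-j}]}{j!(k-j)!}+O(n^{-a(M+1)}),
$$
where products denote arguments of a symmetric multilinear form.

By independence of the blocks, $\bar F$ is (2) with each $Z_{ji}$ replaced by its conditional mean. Put $\delta_t=\mathbb E\hat\delta^i_t=\delta-e_t$. The terms with $j\le1$ agree with those of $f_A$. For $j=2$ and $j=3$, use the identities
$$
\delta^2-(2\delta-\delta_h)\delta_h=e_h^2,\qquad
\delta^3-(3\delta-2\delta_{h_3})\delta_{h_3}^2=e_{h_3}^2(\delta+2\delta_{h_3}).
$$
The omitted terms with $j\ge4$ are $O(|e_b|^4)$. Hence
$$
\|\bar F-F_A\|\le C\big(\|e_h\|_2^2+b^\beta\|e_{h_3}\|_2^2+b^{2\beta}\|e_b\|_2^2+n^{-a(M+1)}\big).\tag{5}
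$$
The bound follows because $b^\beta h_3^{2\beta}=b^{4\beta}=h^{2\beta}$ and $a(M+1)>1/2$.

For integer $\beta$, each entry of $\gamma$ lies in the Sobolev space $H^\beta$. By the Bramble–Hilbert lemma, the $L^2$ projection error is at most $Ct^\beta$ times the $H^\beta$ norm. For smooth functions it is $O(t^{\beta+1})$, since $\ell=\beta$. Smooth functions are dense in $H^\beta$, so $\|e_t\|_2=o(t^\beta)$. Substitute this in (5). ∎

### A.3 Reduction to two terms

Define the measure-valued kernels
$$
\mu_1(O)=\nabla\Phi(\gamma)[\kappa_0(O)],\qquad
\mu_2(O,O')=\tfrac12h^{q/2}\,\nabla^2\Phi(\gamma)[2\kappa_0(O)-\kappa_h(O),\ \kappa_h(O')].
$$
Their first argument ranges over block 1 and their second over block 2. When the data come from $G_n\to G$, these two kernels use the $\gamma$ of the limit $G$. Expectations, centering and the event $\mathcal E$ refer to $G_n$.

For a bootstrap sample, let $\xi_i+1$ be the number of times that observation $i$ is drawn. Then $\sum_i\xi_i=0$ and $\mathbb E\xi_i^4\le C$.

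**Lemma 3.** *On $\mathcal E$, we have $\mathbb E(\|\hat F-\bar F\|_{\mathcal T}\mid\text{block }0)\le C\rho_n$. If $G_n\to G$, then in $\ell^\infty(\mathcal T)$,*
$$
\begin{aligned}
\hat F-\bar F&=U(\mu_1)+h^{-q/2}U(\mu_2)+o_P(\rho_n),\\
\hat F^*-\hat F&=U^\xi(\mu_1)+h^{-q/2}U^\xi(\mu_2)+o_P(\rho_n).
\end{aligned}
$$

**Proof.** Condition on block 0 and work on $\mathcal E$. Each $\mathbb EZ_{ji}$ is bounded by $C\epsilon_n$, where $\epsilon_n=n^{-a}+b^\beta$ decays polynomially.

*Step 1: decomposition.* Split every $Z_{ji}$ into its mean and its centered part. By multilinearity, $\hat F-\bar F$ is a finite sum of terms $T_{kjI}$, where $\emptyset\ne I\subseteq[k]$ lists the centered arguments. Each term has the form $U(\mu)$ over the blocks in $I$. Since $\sum\xi_i=0$, the difference $\hat F^*-\hat F$ is the sum of the terms with $1\in I$, with $U^\xi$ in place of $U$. The bounds below apply to both sums.

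*Step 2: a bound for each term.* For $i\ge2$, let $t_i$ be the smallest bandwidth in $Z_{ji}$. Thus $t_i=h_j$ for $i\le j$, and $t_i=b$ otherwise. Let $i_0=\min I$ and $I'=I\setminus\{i_0\}$. We claim that
$$\mathbb E\|\mu\|^2\le C\epsilon_n^{2(k-|I|)}\prod_{i\in I'}t_i^{-q}.\tag{6}$$

On the complete pattern only $k=1$ contributes, and (6) is immediate. On another pattern $r$, the measure $|\mu|$ is at most $C\epsilon_n^{k-|I|}$ times a finite sum of products. Each product contains the absolute value of one entry of some $\kappa_t(O^i)$ for each $i\in I$.

At most one factor is the $z_\bullet$ entry, because $\Phi$ is linear in $z_\bullet$. Only that factor depends on the coordinates outside $S_{rq}$, so we integrate these out. Every factor is then bounded by $CI(R\in D)J_t(x_S,X_S)$ with $|S|\le q$, except that factor 1 may have a point mass in place of $J_t$.

Factor $i_0$ is a measure of bounded mass. Apply Cauchy–Schwarz with respect to it. Then use independence and
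$$\sup_x\mathbb E\{I(R\in D)J_t(x_S,X_S)^2\}\le Ct^{-q}.$$
This proves (6).

Put $v(t)=1/(mt^q)$, and let $n_{i_0}$ be the size of block $i_0$. Lemma 1 now gives
$$
\mathbb E\|T_{kjI}\|_{\mathcal T}\le C\epsilon_n^{k-|I|}\Big\{n_{i_0}^{-1}\prod_{i\in I'}v(t_i)\Big\}^{1/2}.\tag{7}
$$

*Step 3: the negligible terms.* By (K), $\eta_n=1/(mh^{q/2})\to0$. Moreover,
$$v(b)=\eta_n,\qquad v(h_3)^2=\eta_nv(h),\qquad N\rho_n^2=1+v(h).$$
So the product in (7) is always at most $N\rho_n^2$. It is at most $\sqrt{\eta_n}N\rho_n^2$ unless $I'=\emptyset$, or $j=2$ and $I'=\{2\}$.

If $I\ne[k]$, then (7) is $O(\epsilon_n\sqrt{N/m}\,\rho_n)=o(\rho_n)$, because $N/m=O(\log n)$. If $I=[k]$, then (7) is $O(\rho_n)$, and it is $o(\rho_n)$ unless $k=1$ or $k=j=2$. This proves the first assertion.

*Step 4: the remaining terms.* The two terms with $k=1$ have combined kernel $\nabla\Phi(\tilde\gamma)[\kappa_0]$. The term with $k=j=2$ has kernel
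$$\tfrac12\nabla^2\Phi(\tilde\gamma)[2\kappa_0-\kappa_h-\kappa_b,\ \kappa_h-\kappa_b].$$
For any part of it containing $\kappa_b$, apply Cauchy–Schwarz with respect to the other factor. Such a part contributes $O(\sqrt{\eta_n/N})=o(\rho_n)$.

Finally, replacing $\tilde\gamma$ by the limiting $\gamma$ changes the coefficients by $o(1)$ uniformly. By the argument for (7), it changes the terms by $o_P(\rho_n)$. ∎

**Proof of Theorem 1.** On $\mathcal E$, combine Lemmas 2 and 3. On $\mathcal E^c$, the truncation of $\tilde\gamma$, independence and $\mathbb E|\kappa_t|\le C\lambda$ give $\mathbb E(\|\hat F\|\mid\text{block }0)\le n^C$. The contribution $n^CP(\mathcal E^c)$ is negligible. ∎

### A.4 The bilinear term

The kernel $\mu_2$ is a sum over patterns and over pairs of entries of $\gamma$. The two coordinate sets of a pair are nested. The smaller one, $S$, has $|S|\le q$, because the pair $(z_\bullet,z_\bullet)$ does not occur. The total variation of the pair's contribution is at most $Ch^{q/2}J_h(X_S,X'_S)$, read as zero unless both observations include $S$. Consequently,
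$$
\|\mu_2\|\le Ch^{-q/2},\qquad
\mathbb E(\|\mu_2\|\mid O)+\mathbb E(\|\mu_2\|\mid O')\le Ch^{q/2}.\tag{8}
$$
Also $\|\mu_1\|\le C$ and $\mathbb E|\mu_1|\le C\lambda$, and independence gives $\mathbb E|\mu_2|\le Ch^{q/2}\lambda$. Hence
$$\mathbb E\mu_1^\dagger+\mathbb E\mu_2^\dagger\le C\lambda.\tag{9}$$

For bounded measurable $\varphi$, put $H_\varphi=\mu_2\varphi$ and
$$\bar H_\varphi=H_\varphi-\mathbb E(H_\varphi\mid O)-\mathbb E(H_\varphi\mid O')+\mathbb EH_\varphi.$$
Then $|\bar H_\varphi-H_\varphi|\le Ch^{q/2}$, so $|\bar H_\varphi|$ also satisfies the bounds (8).

**Lemma 4.** *If $G_n\to G$, then $\mathbb E\bar H_\varphi^2\to\Sigma_2(\varphi,\varphi)$.*

**Proof.** It suffices to treat $\mathbb EH_\varphi^2$. We may compute it under $G$, since $g_n/g\to1$ uniformly. By (4) and (9), it is at most $C\lambda\varphi^2$, and the same bound holds for $\Sigma_2(\varphi,\varphi)$. By approximation in $L^2(\lambda)$, we may therefore assume that $\varphi$ is continuous.

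Pairs with $|S|<q$ contribute $O(h^{1/2})$ to $H_\varphi$ in $L^2$. The other pairs involve only $z_\bullet$, $z_q$ and $z_q'$.

Fix $r\ne\mathbf 1$ and put $s=S_{rq}$. Write $x=(u,y)$ with $u=x_s$, and let $c_s=g_{s,\{\mathbf 1\}}$, which is the entry $z_q'$. We have $\Phi=w_rz_\bullet z_q/z'_q$. Its Hessian in these three entries is
$$\frac{w_r}{c_s}(\Lambda_1\otimes\Lambda_2+\Lambda_2\otimes\Lambda_1),\qquad
\Lambda_1=dz_q-\frac{z_q}{c_s}dz'_q,\quad \Lambda_2=dz_\bullet-\frac{z_\bullet}{c_s}dz_q'.$$
The donor set $D_{rq}$ is $\{s\}$, $\{\mathbf 1\}$ or $\{s,\mathbf 1\}$. If $s\notin D_{rq}$, then $\Lambda_1\kappa_t=0$. In the other two cases,
$$
\begin{aligned}
\Lambda_1\kappa_t(O)&=\{I(R=s)-\omega_s(u)I(R=\mathbf 1)\}K_t(u,X_s),\\
\Lambda_2\kappa_t(O)&=I(R=\mathbf 1)K_t(u,X_s)\{K_t(y,X_{[d]\setminus s})-g(y\mid u,\mathbf 1)\},
\end{aligned}
$$
where $K_0$ denotes a point mass.

Freeze the continuous coefficients within each cell. The error is at most $o(1)h^{q/2}J_h(X_s,X_s')$, which is $o(1)$ in $L^2$. Next use $\int K_t(y,y')dy=1$ and the projection identity
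$$\int\{2K_0(u,X_s)-K_h(u,X_s)\}K_h(u,X_s')\,du=K_h(X_s,X_s').$$
Summing over $r$ gives
$$
H_\varphi=\frac{h^{q/2}}2\sum_s\frac{K_h(X_s,X'_s)}{c_s(X_s)}\{V_s(O)W_s(O')+V_s(O')W_s(O)\}+o_{L^2}(1),
$$
where
$$
\begin{aligned}
V_s(O)&=I(R=s)-\omega_s(X_s)I(R=\mathbf 1),\\
W_s(O)&=I(R=\mathbf 1)\{\varphi_s(X)-\mathbb E(\varphi_s(X)\mid X_s,R=\mathbf 1)\}.
\end{aligned}
$$

Now square and take expectations. Products with $s\ne s'$ contribute $O(h^{|s\cup s'|-q})=O(h)$. Within one $s$, the cross product vanishes because $\mathbb E(V_sW_s\mid X_s,R)=0$. The remaining moments are
$$
\mathbb E(V_s^2;X_s\in du)=c_s\omega_s(1+\omega_s)\,du,\qquad
\mathbb E(W_s^2;X_s\in du)=c_s\operatorname{Var}(\varphi_s\mid u,\mathbf 1)\,du.
$$
Finally, $\iint K_h^2=(\ell+1)^q$ over each cell, since this integral is the rank of the projection on that cell. So $\mathbb EH_\varphi^2$ is, up to $o(1)$, a Riemann sum for $\Sigma_2(\varphi,\varphi)$. ∎

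### A.5 Weak convergence

**Lemma 5.** *Assume (A2), (K), $G_n\to G$ in $\mathcal G$, and $\tau_n\to\tau$. For two independently drawn bootstrap replicates,*
$$\rho_n^{-1}(\hat F-\bar F,\ \hat F^{*1}-\hat F,\ \hat F^{*2}-\hat F)$$
*converges weakly in $\ell^\infty(\mathcal T)^3$ to three independent copies of $\mathbb Z$.*

**Proof.** Let $\xi^0_i\equiv1$, and let $\xi^1,\xi^2$ be the bootstrap weights. By Lemma 3, the three processes equal $N^{-1/2}\sum_i\xi_i^eY_i(\varphi)+o_P(1)$ for $e=0,1,2$, where
$$
Y_i(\varphi)=\sqrt{1-\tau_n}\,\bar\psi_\varphi(O_i)+\sqrt{\tau_n/m}\sum_{l=1}^m\bar H_\varphi(O_i,O'_l),\qquad \bar\psi_\varphi=\psi_\varphi-\mathbb E\psi_\varphi.
$$
Given block 2, the $Y_i$ are independent, identically distributed and centered.

*Step 1: conditional covariance.* Let
$$\Gamma(O',O'')=\int\bar H_\varphi(O,O')\bar H_\varphi(O,O'')\,dG_n(O).$$
By (8), $|\Gamma|\le C$ and $\mathbb E|\Gamma(O'_1,O'_2)|\le Ch^q$.

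The conditional variance of $m^{-1/2}\sum_l\bar H_\varphi(O_1,O_l')$ is $m^{-1}\sum_{l,l'}\Gamma(O_l',O'_{l'})$. Its diagonal part has mean $\mathbb E\bar H_\varphi^2$ and variance $O(1/m)$. Its off-diagonal part is degenerate, with mean zero and variance at most $2\mathbb E\Gamma(O_1',O_2')^2=O(h^q)$. This is the analogue of the condition of Hall (1984).

The conditional covariance of the same sum with $\bar\psi_\varphi$ has mean zero and variance $O(h^q)$, again by (8). Lemma 4 and polarization now give
$$\mathbb E\{Y_1(\varphi)Y_1(\varphi')\mid\text{block }2\}\xrightarrow{P}\{(1-\tau)\Sigma_1+\tau\Sigma_2\}(\varphi,\varphi').$$

*Step 2: finite-dimensional limits.* Conditioning on $O_1$ and using (8),
$$\mathbb EY_1(\varphi)^4\le C\big[1+m^{-1}\mathbb E\bar H_\varphi^4+\mathbb E\{\mathbb E(\bar H_\varphi^2\mid O)^2\}\big]\le C\{1+v(h)\}.$$
Therefore $N^{-2}\sum_i\mathbb E(\xi^e_iY_i)^4\le C\rho_n^2\to0$. The multinomial weights satisfy $N^{-1}\sum_i\xi_i^e\xi_i^{e'}\to I(e=e')$ in probability.

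Apply Lyapunov's theorem to any linear combination of the three processes, conditionally on block 2 and the weights. This gives the stated finite-dimensional limits, including independence.

*Step 3: equicontinuity.* Let $\mathcal T_\delta$ consist of the differences $\varphi-\varphi'$ of members of $\mathcal T$ with $\lambda(\varphi-\varphi')^2<\delta^2$. These classes satisfy (A2) with constants free of $\delta$. The class of all squared differences also satisfies (A2).

Consider $\hat Q$ for $\mu_2$, with any of the three weight sequences. Write $\delta_O=G_n+(\delta_O-G_n)$ in both arguments. This decomposes $\hat Q$ into $(N^{-1}\sum\xi_i^2)\mathbb E\mu_2^\dagger$, two one-sample terms and one two-sample term.

By (8), the kernels of the one-sample terms have bounded total variation, and $\mathbb E\|\mu_2^\dagger\|^2\le Ch^{-q}$. Apply Lemma 1, with weights $\xi_i^2$, to the class of squared differences. Together with (9), this gives
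$$
\mathbb E\sup_{\varphi\in\mathcal T_\delta}\hat Q\varphi^2\le C\{\delta^2+N^{-1/2}+m^{-1/2}+(Nmh^q)^{-1/2}\}=C\delta^2+o(1).
$$
Since $\mathbb E\hat Q1\le C$, a second application of Lemma 1 yields
$$\limsup_n\mathbb E\|\sqrt{Nm}\,U^\xi(\mu_2)\|_{\mathcal T_\delta}\le C\sqrt\delta.\tag{10}$$
The same argument with one sample applies to $\sqrt N\,U^\xi(\mu_1)$. As $\mathcal T$ is totally bounded in $L^2(\lambda)$, the processes are asymptotically tight. ∎

**Proof of Theorem 2.** Under (B1) or (B2), Lemma 2 gives $\|\bar F-F_A\|=o_P(\rho_n)$. Now apply Lemma 5. ∎

### A.6 Proof of Theorem 3

Let $\Pi_0\varphi(x,r)=\int\varphi(x,r)f_A(x_{[d]\setminus r}\mid x_r,r)\,dx_{[d]\setminus r}$. This is the conditional expectation of $\varphi$ given the observed data. By Jensen's inequality and dominated convergence, $\Pi_0\mathcal T$ satisfies (A2).

*Step 1: functions of the observed data.* If $\phi$ depends only on $(x_r,r)$, then $F_A\phi=G\phi$ for every $G$. Differentiating shows that $\psi_\phi-\phi$ is almost surely constant. Moreover, $\phi_s$ depends only on $x_s$, so $\Sigma_2(\phi,\phi)=0$.

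By Lemma 4 and (10), $\sqrt{Nm}\,U(\mu_2)$ is $o_P(1)$ uniformly on $\Pi_0\mathcal T$. By Lemmas 2 and 3, $\hat F$ therefore agrees on this class with the empirical distribution of block 1, up to $o_P(\rho_n)$. That distribution differs from $\hat G$ by $O_P(\sqrt m/n)$. Thus
$$\|\hat F-\hat G\|_{\Pi_0\mathcal T}=o_P(\rho_n).\tag{11}$$

*Step 2: a saturated approximation.* Fix $\delta>0$ and a finite $\delta$-net $\{\varphi_i\}\subseteq\mathcal T$ in $L^2(F_A)$. Let $u_1,\dots,u_k$ be an orthonormal basis of the span of the functions $\varphi_i-\Pi_0\varphi_i$, and let $\Pi_1$ be the projection onto this span. The $u_l$ are bounded and satisfy $\Pi_0u_l=0$.

Define $F^\circ\in\mathcal S_n$ by $F^\circ\varphi=\hat G(\Pi_0\varphi)$, and set
$$dF^\delta=\Big\{1+\sum_l(\hat Fu_l)u_l\Big\}dF^\circ.$$
Its observed-data margin is $\hat G$. Since $F_Au_l=0$, we have $\hat Fu_l=O_P(\rho_n)$. Hence $F^\delta$ is nonnegative, and so belongs to $\mathcal S_n$, with probability tending to one. Furthermore,
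$$
(F^\delta-\hat F)\varphi=(\hat G-\hat F)\Pi_0\varphi+\sum_l(\hat Fu_l)(F^\circ-F_A)(u_l\varphi)-\hat F(\varphi-\Pi_0\varphi-\Pi_1\varphi).
$$
Uniformly over $\mathcal T$, the first term is $o_P(\rho_n)$ by (11). The second is $O_P(\rho_nn^{-1/2})$ by Lemma 1.

*Step 3: the last term.* The class $\mathcal T'=(\mathrm{Id}-\Pi_0-\Pi_1)\mathcal T$ satisfies (A2), and $F_A$ vanishes on it. Theorem 2 gives $\rho_n^{-1}\|\hat F\|_{\mathcal T'}\rightsquigarrow\|\mathbb Z\|_{\mathcal T'}$.

The operator $\mathrm{Id}-\Pi_0-\Pi_1$ is an orthogonal projection that annihilates the net. In $L^2(F_A)$, the class $\mathcal T'$ therefore has radius at most $\delta$ and covering numbers no larger than those of $\mathcal T$. Also $(\Sigma_1+\Sigma_2)(\phi,\phi)\le CF_A\phi^2$, by (9) and because $f_A$ is bounded below. Dudley's entropy bound gives $\mathbb E\|\mathbb Z\|_{\mathcal T'}\le C\sqrt\delta$, with $C$ free of $\delta$. Let $n\to\infty$ and then $\delta\to0$. ∎

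### A.7 Proof of Theorem 4

By Arzelà–Ascoli, $\mathcal G$ is compact under uniform convergence of densities. It is therefore enough to argue along subsequences with $G_n\to G$ and $\tau_n\to\tau$.

Take $\varphi=I(x_j\le1/2,\,r=s)$ with $s\in\mathcal R$, $|s|=q$ and $j\notin s$. Then $\varphi_s=I(x_j\le1/2)$, and
$$\psi_\varphi=I(R=s)\,\mathbb E(\varphi_s\mid X_s,R=\mathbf 1)+\omega_s(X_s)W_s.$$
The two summands are uncorrelated. By (A1), both $\Sigma_1(\varphi,\varphi)$ and $\Sigma_2(\varphi,\varphi)$ are bounded away from zero uniformly over $\mathcal G$.

The supremum norm of a nonzero tight centered Gaussian process has a distribution function that is continuous and strictly increasing on $[0,\infty)$ (Gaenssler et al., 2007). Let $\Xi$ be this function for $\|\mathbb Z\|_{\mathcal T_0}$. Its $(1-\alpha)$-quantile $c_\alpha$ is at least some $c_0>0$ that does not depend on $G$ or $\tau$.

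Let $\hat\Xi$ be the conditional distribution function of $\rho_n^{-1}\|\hat F^*-\hat F\|_{\mathcal T_0}$. We use two replicates, as in Bücher and Kojadinovic (2019). Lemma 5 gives $\mathbb E\hat\Xi(t)\to\Xi(t)$ and $\mathbb E\hat\Xi(t)^2\to\Xi(t)^2$. Hence $\hat\Xi(t)\to\Xi(t)$ and $\hat c/\rho_n\to c_\alpha$ in probability. This proves the bound on $\hat c$, and Theorem 2 then gives (a).

For (b), Lemma 2 gives $\|\bar F-F_A\|\le C_1\rho_n$ on $\mathcal E$. Take $C_0=2+C_1/c_0$. Then $C_0c_\alpha\ge2c_\alpha+C_1$, so by Lemma 5 the limiting coverage is at least $\Xi(2c_\alpha)\ge1-\alpha$.

For (c), apply the functional delta method to $\hat F$, $\hat F^{*1}$ and $\hat F^{*2}$. After division by $\rho_n$, the variables $\theta(\hat F)-\theta(F_A)$ and $\theta(\hat F^{*e})-\theta(\hat F)$, $e=1,2$, converge jointly to independent copies of a nondegenerate centered normal variable. The two-replicate argument gives convergence of the bootstrap quantiles. Symmetry of the normal law gives the coverage of the percentile interval. ∎

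### A.8 Proof of Theorem 5

We use random-sign perturbations, as in Birgé and Massart (1995) and Robins et al. (2009). Let $G_0$ have constant density $\pi=1/|\mathcal R|$, so that $\vartheta(G_0)=1/2$.

*The rate $n^{-1/2}$.* Take $g(x_r,r)=\pi\{1+\eta(1-2x_j)I(j\in r)\}$ with $\eta=cn^{-1/2}$. This arises from data missing completely at random, and (1) gives $\vartheta=1/2+\eta/4$. The $\chi^2$ divergence of the sample from $G_0^n$ is at most $e^{c^2}-1$.

*The rate $n^{-4\beta/(4\beta+q)}$.* Let $\phi\ne0$ be smooth and supported in $(0,1)$, with $\int\phi=0$ and $|\phi|\le1$. Put $1/t=\lceil n^{2/(4\beta+q)}\rceil$ and $\eta=ct^\beta$. For signs $\sigma_k$ indexed by $k\in\{0,\dots,1/t-1\}^s$, let
$$\Psi_\sigma(x_s)=\sum_k\sigma_k\prod_{i\in s}\phi(x_i/t-k_i).$$
Modify $G_0$ on two patterns only:
$$
g_\sigma(x_s,s)=\pi\{1+\eta\Psi_\sigma(x_s)\},\qquad
g_\sigma(x,\mathbf 1)=\pi\{1+\eta\Psi_\sigma(x_s)(1-2x_j)\}.
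$$
For small $c$, the alternatives in both constructions belong to $\mathcal G$.

Each perturbation integrates to zero in every coordinate on which it depends. Hence, for $|S|\le q$,
$$g_{S,D}=\pi\{|D|+I(S=s,\ s\in D)\,\eta\Psi_\sigma\}.$$
The $w_r$ are therefore positive constants that do not depend on $\sigma$ or $\eta$, and $w_s=1$. For $r\ne\mathbf 1$, (1) becomes
$$f_A(x,r)=g_\sigma(x,\mathbf 1)\,w_r\{|D_{rq}|+I(s\in D_{rq})\,\eta\Psi_\sigma\}.$$
Integrate over $\{x_j\le1/2\}$ and sum over all patterns. The terms linear in $\eta$ vanish, leaving
$$
\vartheta(G_\sigma)-\frac12=\frac\pi4\eta^2\|\phi\|_2^{2q}\sum_{r\neq\mathbf 1:\ s\in D_{rq}}w_r\gtrsim c^2n^{-4\beta/(4\beta+q)}.
$$
This value is the same for every $\sigma$.

Let $\bar P$ be the average of $G_\sigma^n$ over uniform signs, and put $c_\phi=\frac43\pi\|\phi\|_2^{2q}\le1$. For independent sign vectors $\sigma,\sigma'$,
$$
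1+\chi^2(\bar P,G_0^n)=\mathbb E\Big(1+c_\phi\eta^2t^q\sum_k\sigma_k\sigma_k'\Big)^n\le\exp(n^2\eta^4t^q/2)\le e^{c^4/2}.
$$

*Conclusion.* Fix $\epsilon>0$. For small $c$, one of the two constructions gives a mixture within total variation distance $\epsilon$ of $G_0^n$, on which $\vartheta$ equals a constant $\vartheta_1\ge1/2+c'\rho_n^{\rm opt}$. Le Cam's two-point inequality gives the risk bound.

An interval with uniform asymptotic coverage at least $1-\alpha$ contains both $1/2$ and $\vartheta_1$ with $G_0^n$-probability at least $1-2\alpha-\epsilon-o(1)$. Choosing $\epsilon<1-2\alpha$ gives the bound on its length. ∎
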